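# Majorization, Random Rotations and Spectral Gaps: Which linear phases of generative diffusion can follow one another

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian data on a linear manifold, Ventura et al. (2024) showed that the normalized Jacobian of the diffusion score has eigenvalues $-t/(t+\gamma)$, where $\gamma$ runs over the variances of the data. We determine how several such laws can be combined in one generative process, for the exact score and in the limit of large dimension $d$. Call a fixed time interval a *linear window* if, throughout it, the limiting spectrum at a noised data point has this form for one distribution of variances. With no restriction on the data, finitely many distributions can occur in successive windows if and only if they decrease in the increasing concave order, a form of majorization. The switching times can be chosen freely. For compactly supported distributions and windows that tile the time axis, the smallest Gaussian mixture with a given history has $e^{(R+o(1))d}$ components, with $R$ explicit. In particular, a spectral gap can jump out of a flat spectrum, close and reopen. We give the sharp width of a total gap that follows a flat window, and the sharp rate of reopenings between flat windows. The uniform distribution on a cube shows that windows cannot be replaced by isolated times.

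## 1 Introduction

Gaps in the spectrum of the score Jacobian are used to read the dimension of a data manifold from a diffusion model (Stanczuk et al., 2022). Ventura et al. (2024) computed how these gaps evolve for Gaussian data on a random linear manifold. In their theory one distribution of variances governs the whole process. The spectrum starts flat, each intermediate gap opens and closes once, and finally only the gap at the manifold dimension remains. These trivial, coverage and consolidation phases are separated by smooth crossovers. The authors conjecture that the main features of this picture persist for curved manifolds.

For nonlinear data, the linear formulas may fit one range of noise levels with one set of variances, and another range with a different set. We ask which combinations are possible. The answer says how much a perfect fit of the linear theory at one stage of generation implies about a fit at a later stage.

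All results concern the exact score, fixed time intervals and limiting spectral distributions as $d\to\infty$. There are three contributions.

I) We prove a majorization inequality between any two intervals on which the linear law holds. It requires no assumption on the data or on the times in between.

II) We construct data that realize every finite chain allowed by this inequality, with arbitrary switching times.

III) When the variances are bounded and the intervals tile the time axis, we find the exact exponential number of Gaussian components needed to realize the chain.

The main new tool is a version of Stam's inequality that applies to the Jacobian at a point rather than to its average.

## 2 Background on generative diffusion models

Let $x_0\sim p_0$, where $p_0$ is any probability measure on $\mathbb R^d$. Let $x_t=x_0+Z_t$, with $Z$ an independent standard Brownian motion, and let $p_t$ be the density of $x_t$. Generation runs from large $t$ to small $t$, so *later* always means smaller $t$. Put

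$$V_t=-\log p_t,\qquad H_t=\nabla^2V_t,\qquad J_t=-tH_t .$$

The matrix $J_t$ is the normalized Jacobian of the score. We evaluate it at $x_t\sim p_t$, which is the law of the exact reverse process at time $t$.

For $0\le s<t$ and $\tau=t-s$, differentiating the heat kernel gives Tweedie's formulas

$$\nabla V_t(x)=\tau^{-1}\mathbb E[x_t-x_s\mid x_t=x],\qquad \operatorname{Cov}(x_s\mid x_t=x)=\tau I-\tau^2H_t(x).\tag{1}$$

In particular $H_t\preceq I/t$. We write $\operatorname{tr}=\operatorname{Tr}/d$, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The *spectral distribution* of a symmetric matrix is the uniform measure on its eigenvalues.

## 3 Linear windows and spectral gaps

In the linear manifold model, $x_0=Fz$ with $z$ standard Gaussian. Then $H_t=(FF^\top+tI)^{-1}$, so $J_t$ has eigenvalues $-t/(t+\gamma)$, where $\gamma$ runs over the eigenvalues of $FF^\top$.

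For a probability measure $\mu$ on $[0,\infty]$, let $\mu[t]$ be the law of $1/(t+\gamma)$ with $\gamma\sim\mu$. The value $\gamma=0$ describes a normal direction. The value $\gamma=\infty$ describes a tangent direction along which the density is flat.

**Definition.** Consider a sequence of data distributions, one in each dimension $d$. A nonempty open interval $W\subset(0,\infty)$, independent of $d$, is a **linear window with variance law $\mu$** if, for every $t\in W$, the expected spectral distribution of $H_t(x_t)$ converges weakly to $\mu[t]$.

The definition involves only eigenvalues. The eigenvectors may depend on the point, and $o(d)$ eigenvalues are unconstrained. Gaps always refer to the limiting distribution.

A window is **flat** if its law is a point mass. If $\mu$ has no mass between $\gamma_{\rm lo}$ and $\gamma_{\rm hi}$, the limiting spectrum of $J_t$ has a gap of width

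$$\frac{t}{t+\gamma_{\rm lo}}-\frac{t}{t+\gamma_{\rm hi}} .\tag{2}$$

The **total gap** is the one between the atom at $\gamma=0$ and the rest of $\mu$.

We compare variance laws in the increasing concave order:

$$\mu'\le_{\rm icv}\mu\quad\Longleftrightarrow\quad M_{\mu'}(c)\le M_\mu(c)\ \text{ for all }0<c<\infty,\qquad M_\mu(c)=\int\min(\gamma,c)\,d\mu .$$

For two lists of $d$ finite variances, this says that for every $k$ the $k$ smallest entries of the first list sum to at most the $k$ smallest entries of the second.

## 4 Phenomenology of successive windows

This section gives an informal picture of the theorems in Section 5.

### 4.1 Resolving a translation

Suppose the data consist of exponentially many translates of a narrow Gaussian. At high noise they blur into one wide Gaussian. Below a critical noise level the translate can be identified, and the score sees only the narrow one. This move removes variance. It is familiar from superposition codes.

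### 4.2 Resolving a rotation

Suppose instead that the data consist of exponentially many random rotations of one linear manifold. At high noise they blur into an isotropic cloud with the same total variance, and the spectrum is flat. Once the rotation can be identified, the spectrum of a single manifold appears. This move spreads the variances while keeping their mean, so some of them grow.

### 4.3 No other move exists

Applied within eigenspaces, these two moves generate the order $\le_{\rm icv}$. Our main result is that no mechanism leads from one linear window to another outside this order. Variance cannot be created, and it cannot be moved from wide directions to narrow ones.

## 5 Theoretical analysis of the spectral histories

### 5.1 The universal constraint

**Theorem 1.** Suppose a sequence of data distributions has linear windows $W$ and $W'$, with variance laws $\mu$ and $\mu'$, and $\sup W'\le\inf W$. Then $\mu'\le_{\rm icv}\mu$.

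The proof is in Appendix A. We first show that, when the eigenvalues follow the linear law on an interval, smooth cutoffs of $H_t$ have small spatial gradients. This lets us test a Stam-type inequality against eigenspaces that depend on the point.

### 5.2 Every admissible history occurs

**Theorem 2.** Let $\infty=t_0>t_1>\dots>t_{n-1}>t_n=0$, and let $\mu_1\ge_{\rm icv}\dots\ge_{\rm icv}\mu_n$ be probability measures on $[0,\infty]$. There are data distributions such that, for every $j$ and every $t\in(t_j,t_{j-1})$, the spectral distribution of $H_t(x_t)$ converges in probability to $\mu_j[t]$. They can be chosen in either of the following classes:

(a) finite mixtures of rigid motions of a single, possibly degenerate, Gaussian;

(b) smooth positive densities on smoothly embedded spheres of any prescribed dimensions $1\le m_d<d$.

The proof is in Appendix B. The construction for (a) is a nested version of the linear manifold model,

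$$x_0=O_1\Big(b_1+O_2\big(b_2+\cdots+O_{n-1}(b_{n-1}+Fz)\big)\Big),\tag{3}$$

where each $O_j$ is drawn from a fixed list of orthogonal matrices. The length of the $j$-th list sets the time $t_j$. Part (b) follows by approximation and gives no control on curvature. It shows that the manifold hypothesis alone imposes no further constraint.

Together, Theorems 1 and 2 characterize the finite sequences of linear windows.

### 5.3 The number of linear pieces

**Theorem 3.** In the setting of Theorem 2, assume that each $\mu_j$ has compact support in $[0,\infty)$. Put

$$R=\sum_{j=1}^{n-1}R_j(t_j),\qquad R_j(t)=\frac12\int\log(t+\gamma)\,d(\mu_j-\mu_{j+1})(\gamma).\tag{4}$$

Suppose mixtures of $N_d$ Gaussians, with arbitrary weights, means and covariances, have the windows $(t_j,t_{j-1})$ with laws $\mu_j$. Then $\liminf d^{-1}\log N_d\ge R$. The mixtures in Theorem 2(a) can be chosen with $d^{-1}\log N_d\to R$.

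The proof is in Appendix C. The rate $R$ is positive unless all the $\mu_j$ coincide, so the exponential size of the construction is unavoidable among Gaussian mixtures.

## 6 Consequences for the geometric phases

### 6.1 Sudden opening and the widest total gap

By Jensen's inequality, every law with mean at most $\sigma^2$ lies below $\delta_{\sigma^2}$. Hence the single-variance and double-variance spectra of Ventura et al. (2024) can each appear discontinuously out of a flat spectrum, at any chosen time. The width of the resulting gap is nevertheless limited.

**Corollary 4.** Suppose a window whose law $\mu$ has mean $\sigma^2\in(0,\infty)$ is followed by a window with law $\mu'$, where $\mu'(\{0\})=1-\alpha$ and $0<\alpha<1$. Then $\mu(\{0\})\le1-\alpha$. At each time $t$ of the later window, the total gap is at most

$$\frac{\sigma^2}{\sigma^2+\alpha t}.$$

For all $\sigma,\alpha,t$, this value is attained after a flat window.

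*Proof.* Divide $M_{\mu'}(c)\le M_\mu(c)$ by $c$ and let $c\to0$ to get the first claim. Letting $c\to\infty$ shows that $\mu'$ has mean at most $\sigma^2$. So the lower edge of its nonzero part is at most $\sigma^2/\alpha$, and (2) gives the bound. For equality, apply Theorem 2 to $\delta_{\sigma^2}$ and $(1-\alpha)\delta_0+\alpha\delta_{\sigma^2/\alpha}$. ∎

For example, take $\sigma^2=1$, $\alpha=1/2$ and a switch at $t=1$. Just before the switch, the limiting spectrum of $J_t$ is the single point $-1/2$. It can split into $\{-1,-1/3\}$, and no wider total gap is possible. By Theorem 3, this history takes $(4/3)^{d/4+o(d)}$ Gaussian components.

### 6.2 How often a gap can reopen

Fix $\alpha,\Delta\in(0,1)$ and $0<T_0<T_1$. Call a window *gapped* if both of the following hold:

- Its law has mass $1-\alpha$ on some $[0,\gamma_{\rm lo}]$ and mass $\alpha$ on some $[\gamma_{\rm hi},\infty]$.
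- The width (2) is at least $\Delta$ at some time of the window that lies in $[T_0,T_1]$.

The data have $N$ *episodes* if they have $2N+1$ successive disjoint windows that are alternately flat and gapped, starting and ending with a flat one.

**Corollary 5.** Let $\Lambda=1+4\alpha\Delta/(1-\Delta)^2$. The largest number $N_*$ of episodes over all data sequences satisfies

$$\frac{\log(T_1/T_0)}{\log\Lambda}\ \le\ N_*\ \le\ \frac{\log(T_1/T_0)}{\log\Lambda}+2+\frac{\log(1/(\alpha\Delta^2))}{\log\Lambda}.$$

*Proof.* Put $\kappa=(1+\Delta)^2/(1-\Delta)^2$, so that $\Lambda=1-\alpha+\alpha\kappa$. For finite positive edges, the width (2) is largest at $t=\sqrt{\gamma_{\rm lo}\gamma_{\rm hi}}$, as found by Ventura et al. Its value there is $(\sqrt{\gamma_{\rm hi}}-\sqrt{\gamma_{\rm lo}})/(\sqrt{\gamma_{\rm hi}}+\sqrt{\gamma_{\rm lo}})$. So every gapped window has $\gamma_{\rm hi}\ge\kappa\gamma_{\rm lo}$. Directly from (2), it also has $\gamma_{\rm lo}\le T_1/\Delta$ and $\gamma_{\rm hi}\ge\Delta T_0$.

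Let $\delta_{g_0},\dots,\delta_{g_N}$ be the flat laws in order of generation. By Theorem 1, the $i$-th gapped law is supported in $[g_i,\infty]$ and has mean at most $g_{i-1}$. Therefore

$$g_i\le\gamma_{\rm lo},\qquad g_{i-1}\ge(1-\alpha)g_i+\alpha\gamma_{\rm hi}\ge\Lambda g_i .$$

For $N\ge2$ this gives $T_1/\Delta\ge g_1\ge\Lambda^{N-2}g_{N-1}\ge\Lambda^{N-2}\alpha\Delta T_0$, which is the upper bound.

For the lower bound, take $N=1+\lfloor\log(T_1/T_0)/\log\Lambda\rfloor$, $s_i=T_1\Lambda^{1-i}$ and $g_i=s_i/\sqrt\kappa$. For $1\le i\le N$, the law $(1-\alpha)\delta_{g_i}+\alpha\delta_{\kappa g_i}$ lies between $\delta_{g_i}$ and $\delta_{g_{i-1}}$ in the order. Its gap at time $s_i\in[T_0,T_1]$ equals $\Delta$. Apply Theorem 2. ∎

### 6.3 Isolated times are not enough

**Proposition 6.** Let $p_0$ be uniform on $[-1,1]^d$. For each $t$, the spectral distribution of $H_t(x_t)$ converges in probability to $\mu^{(t)}[t]$ for some law $\mu^{(t)}$ on $[0,\infty]$. For small $s$ and large $t$, the inequality $\mu^{(s)}\le_{\rm icv}\mu^{(t)}$ fails.

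*Proof.* The matrix $H_t(x_t)$ is diagonal with i.i.d. entries $h$. They lie in $[0,1/t]$ by log-concavity and (1). Let $\mu^{(t)}$ be the law of $\gamma=1/h-t$.

As $s\to0$, the one-dimensional density tends to $1/2$ with all its derivatives, locally uniformly in $(-1,1)$. So $h\to0$ in probability and $\mu^{(s)}\to\delta_\infty$.

By (1), $\gamma=tA/(t-A)$, where $A$ is the posterior variance of one coordinate. As $t\to\infty$, the posterior tends to the prior in probability, so $\mu^{(t)}\to\delta_{1/3}$. The values of $M(1)$ thus tend to $1$ and $1/3$, respectively. ∎

## 7 Related work & Discussion

The closest work is Ventura et al. (2024), whose models have the single window $(0,\infty)$. Mixtures of low-rank Gaussians were studied as diffusion data by Wang et al. (2024). For the empirical score, Biroli et al. (2024) described the collapse onto training points, and Achilli et al. (2024) studied the loss of spectral gaps under memorization. Garnier-Brun et al. (2026) analyze a cascade of speciation events in a hierarchical model. That cascade takes place at times of order $d$, whereas our switches take place at times of order one.

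The nearest earlier constructions come from information theory. Superposition codes have a mean-square error that follows one Gaussian formula after another, with jumps in between (Merhav et al., 2010; Bustin and Shamai, 2013). The layered form of (3) is borrowed from them. We add rotations, which allow variances to grow, and we control the whole spectrum at a point.

We know of two kinds of earlier constraint. Stam's inequality (Stam, 1959) and the single-crossing theorems (Guo et al., 2011; Bustin et al., 2013) concern the averaged matrix $\mathbb EH_t$. This matrix can be a multiple of the identity even when the Jacobian has a gap at typical points. The Itô formula of stochastic localization (Klartag and Lehec, 2022; Guan, 2024, Eq. (2.15)) does concern the pointwise spectrum. Its sign shows that convex increasing statistics of $H_t$ cannot jump down during generation.

Neither constraint excludes a split of $-1/2$ into $\{-1,0\}$ in the example of Section 6.1, which would be a gap of width $1$. Theorem 1 gives the exact value $2/3$. Our Lemma 7 starts from that known Itô formula. The use of test vector fields in Proposition 9 is in the spirit of the variational formula for Fisher information of Ball, Barthe and Naor (2003).

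Our results do not address trained networks or individual outlying eigenvalues. They also do not classify the spectra that occur outside linear windows, and many data distributions have no such window. Proposition 6 shows that a classification of those spectra must take a different form.

## A Derivation of the universal constraint

### A.1 Integration by parts

Each ratio $\partial^\beta p_t/p_t$, evaluated at $x_t$, is the conditional expectation of a Hermite polynomial in the noise. It therefore has finite moments of all orders, locally uniformly in $t>0$. The same holds for all derivatives of $V_t$ of positive order, which are polynomials in these ratios. By the same argument, it holds for the derivatives of $x\mapsto\mathbb E[G\mid x_t=x]$ whenever $G$ is bounded and $(G,x_s)$ is independent of $x_t-x_s$ for some $s<t$.

The maps $H\mapsto f(H)$ with $f\in C_c^\infty(\mathbb R)$ have bounded derivatives of every order. So does $H\mapsto\operatorname{tr}e^H$ on $\{H\preceq I/t\}$. Thus all integrands below are integrable together with their derivatives. This justifies differentiation in $t$ and integration by parts for every $p_0$.

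For a density $e^{-\Psi}$ and a vector field $u$, put $\nabla^*u=u\cdot\nabla\Psi-\operatorname{div}u$. Then

$$\mathbb E[\varphi\,\nabla^*u]=\mathbb E[u\cdot\nabla\varphi].\tag{5}$$

Since $\partial_k\nabla^*u=(\nabla^2\Psi\,u)_k+\nabla^*(\partial_ku)$, we get

$$\mathbb E[v\cdot\nabla(\nabla^*u)]=\mathbb E[v\cdot\nabla^2\Psi\,u]+\mathbb E\sum_{j,k}\partial_jv_k\,\partial_ku_j .\tag{6}$$

Taking $v=u$ gives

$$\mathbb E(\nabla^*u)^2\le\mathbb E[u\cdot\nabla^2\Psi\,u]+\mathbb E\|\nabla u\|_F^2 .\tag{7}$$

### A.2 The defect of the linear law

Write $f[a,b]=(f(a)-f(b))/(a-b)$, with $f[a,a]=f'(a)$. Let $h_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $H_t(x_t)$. Define the *defect*

$$\mathcal D_t=\frac1d\,\mathbb E\sum_{i,j,k}\exp[h_i,h_j]\,\big(v_i\cdot\partial_kH_t\,v_j\big)^2\ \ge0 .$$

**Lemma 7.** For every $p_0$,

$$-\frac{d}{dt}\,\mathbb E\operatorname{tr}e^{H_t}=\mathbb E\operatorname{tr}\big(H_t^2e^{H_t}\big)+\tfrac12\mathcal D_t .\tag{8}$$

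If $[t',t'']$ is contained in a linear window, then $\int_{t'}^{t''}\mathcal D_t\,dt\to0$ as $d\to\infty$.

*Proof.* Let $\triangle$ be the Laplacian. The heat equation gives $\partial_tV=\frac12(\triangle V-|\nabla V|^2)$, and hence

$$\partial_tH=\tfrac12\triangle H-\nabla V\cdot\nabla H-H^2 .$$

Put $\Phi(H)=\operatorname{tr}e^H$ and $\varphi=\Phi(H_t)$. We have $\frac d{dt}\mathbb E\varphi=\mathbb E[\partial_t\varphi+\frac12\triangle\varphi]$ and $\mathbb E[\nabla V\cdot\nabla\varphi]=\mathbb E\triangle\varphi$. Therefore

$$\frac d{dt}\mathbb E\varphi=\mathbb E\Big[\tfrac12D\Phi[\triangle H]-\tfrac12\triangle\varphi-D\Phi[H^2]\Big]=-\mathbb E\Big[\tfrac12\sum_kD^2\Phi[\partial_kH,\partial_kH]+D\Phi[H^2]\Big].$$

The Daleckii–Krein formula (Bhatia, 1997, Ch. V) states that

$$v_i\cdot\partial_kf(H)\,v_j=f[h_i,h_j]\,(v_i\cdot\partial_kH\,v_j).\tag{9}$$

Since $D\Phi[A]=\operatorname{tr}(e^HA)$, applying (9) with $f=\exp$ gives (8).

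The functions $e^h$ and $h^2e^h$ are bounded and continuous on $(-\infty,1/t']$. Integrate (8) over $[t',t'']$ and use weak and dominated convergence. The limits of the spectral terms cancel, because $-\frac d{dt}e^h=h^2e^h$ when $h=1/(t+\gamma)$. ∎

The defect controls spatial gradients. The weight in the next lemma will absorb outlying eigenvalues.

**Lemma 8.** Let $B=I+|H_t|$. For each $f\in C_c^\infty(\mathbb R)$ there is a constant $K_f$, depending only on $f$, such that

$$\mathbb E\sum_k\|B^{1/2}\partial_kf(H_t)\|_F^2\le K_f\,d\,\mathcal D_t .$$

*Proof.* Since $|f'|\le K\exp$, we have $|f[a,b]|\le K\exp[a,b]$.

Also $(1+|a|)\,|f[a,b]|$ is bounded. To see this, let $f$ be supported in $[-r,r]$ with $r\ge1$. For $|a|\le2r$, use the Lipschitz bound on $f$. For $|a|>2r$, the divided difference vanishes unless $|b|\le r$, and in that case its modulus is at most $2\|f\|_\infty/|a|$.

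Multiplying the two bounds gives $(1+|a|)f[a,b]^2\le K_f\exp[a,b]$. Now apply (9). ∎

### A.3 A Stam inequality for the pointwise Jacobian

For use in Appendix C we allow side information. Let $U$ be a label with finitely many values, such that $(U,x_0)$ is independent of the noise. Let $V^U_s$ and $H^U_s$ be defined from the conditional law of $x_0$ given $U$. Let $\mathcal D^U_s$ be the corresponding defect, averaged over $U$. For Theorem 1, $U$ is constant.

**Proposition 9.** Let $0<s<t$ and $\tau=t-s$. Let $\ell,g\in C_c^\infty(\mathbb R)$, where $\ell$ is supported in $(0,\infty)$, $g\ge0$, and $hg(h)\le1$ for all $h$. Put $f(h)=\ell(h)/h$ and

$$L=\ell(H_t(x_t)),\qquad Q=f(H_t(x_t)),\qquad G=g(H^U_s(x_s)).$$

Then, for every $d$ and every law of $(U,x_0)$,

$$\mathbb E\operatorname{tr}\big[L^2(G+\tau I)\big]\le\mathbb E\operatorname{tr}[LQ]+K\big(\sqrt{\mathcal D_t}+\mathcal D_t+\mathcal D^U_s\big),$$

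where $K$ depends only on $s,t,\ell,g$.

*Proof.* Write $\mathsf A=\mathbb E\operatorname{Tr}[LQ]$ and $\mathsf B=\mathbb E\operatorname{Tr}[L^2(G+\tau I)]$. Let $e_i$ be the standard basis. We define random variables $\phi_i,\chi_i$ and expand $\sum_i\mathbb E(\phi_i-\chi_i)^2\ge0$.

*Step 1: the first square.* Let $\phi_i=\nabla^*(Qe_i)$, taken with respect to $p_t$ and evaluated at $x_t$. Since $H_tQ=L$, (7) and Lemma 8 give

$$\sum_i\mathbb E\phi_i^2\le\mathsf A+Kd\,\mathcal D_t .\tag{10}$$

*Step 2: the second square.* Given $U$, the pair $(y,w)=(x_s,x_t-x_s)$ has potential $V^U_s(y)+|w|^2/(2\tau)$, up to a constant. On this product space let

$$u_i(y,w)=\big(G(y)L(y+w)e_i,\ \tau L(y+w)e_i\big),\qquad \chi_i=\nabla^*u_i .$$

The assumptions on $g$ give $GH^U_sG\preceq G$. The matrices $G$ and $L$ are bounded in operator norm, so

$$\sum_i\|\nabla u_i\|_F^2\le K\sum_k\big(\|\partial_kG\|_F^2+\|\partial_kL\|_F^2\big).$$

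By (7) and Lemma 8,

$$\sum_i\mathbb E\chi_i^2\le\mathsf B+Kd\,(\mathcal D_t+\mathcal D^U_s).\tag{11}$$

*Step 3: the cross term.* Put $\bar G(x)=\mathbb E[G\mid x_t=x]$ and $S=(\bar G+\tau I)L$. The variable $\phi_i$ depends only on $y+w$. So (5) on the product space gives

$$\mathbb E[\phi_i\chi_i]=\mathbb E\big[(G+\tau I)Le_i\cdot\nabla\phi_i\big]=\mathbb E[Se_i\cdot\nabla\phi_i].$$

Apply (6) with respect to $p_t$, and note that $\mathbb E\operatorname{Tr}[S^\top H_tQ]=\mathsf B$. This gives

$$\sum_i\mathbb E[\phi_i\chi_i]=\mathsf B+\mathsf E,\qquad \mathsf E=\mathbb E\sum_{i,k}\nabla S_{ki}\cdot(\partial_kQ)e_i .\tag{12}$$

*Step 4: the error.* By Cauchy–Schwarz and Lemma 8,

$$\mathsf E^2\le Kd\,\mathcal D_t\cdot\mathbb E\sum_{i,k}|B^{-1/2}\nabla S_{ki}|^2 .$$

The product rule, the operator norm bounds and $B\succeq I$ give

$$\sum_{i,k}|B^{-1/2}\nabla S_{ki}|^2\le K\sum_{i,k}|B^{-1/2}\nabla\bar G_{ki}|^2+K\sum_j\|\partial_jL\|_F^2 .$$

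Differentiating the posterior gives $\nabla\bar G_{ki}=\tau^{-1}\operatorname{Cov}(G_{ki},x_s\mid x_t)$. By (1), $\operatorname{Cov}(x_s\mid x_t)\preceq\max(\tau,\tau^2)B$. For any unit vector $e$, conditional Cauchy–Schwarz therefore yields

$$\big(e\cdot B^{-1/2}\nabla\bar G_{ki}\big)^2\le\max(\tau^{-1},1)\,\mathbb E[G_{ki}^2\mid x_t].$$

Maximize over $e$ separately for each $(k,i)$, then sum, using $\|G\|_F^2\le Kd$. We obtain $\sum_{i,k}|B^{-1/2}\nabla\bar G_{ki}|^2\le Kd$. Hence $|\mathsf E|\le Kd\sqrt{\mathcal D_t(1+\mathcal D_t)}$.

Combining (10)–(12),

$$0\le\mathsf A+\mathsf B-2\mathsf B+Kd\big(\sqrt{\mathcal D_t}+\mathcal D_t+\mathcal D^U_s\big).$$

Divide by $d$. ∎

### A.4 Proof of Theorem 1

**Lemma 10.** Fix $0<s<t$. Suppose that, along some sequence of dimensions, $\mathcal D_t\to0$ and $\mathcal D^U_s\to0$. Suppose also that the expected spectral distributions of $H_t(x_t)$ and $H^U_s(x_s)$ converge to $\mu[t]$ and $\mu'[s]$. Then $\mu'\le_{\rm icv}\mu$.

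*Proof.* Fix $c,\varepsilon>0$ and put $\theta=t+c$. Choose $\ell$ with $0\le\ell\le1$, equal to $1$ on $[1/\theta,1/t]$ and to $0$ below $1/(\theta+\varepsilon)$.

Let $g$ be the function $(h^{2k}+(s+c)^{-2k})^{-1/(2k)}$, multiplied by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,1/s]$. Then $g\ge0$ and $hg(h)\le1$. For a large integer $k$, also $g(h)\ge\min(1/h,s+c)-\varepsilon$ on $[0,1/s]$.

The matrix $\min(G+\tau I,\theta)$ is at most $G+\tau I$ and at most $\theta I$. Since $0\preceq L^2\preceq I$,

$$\operatorname{tr}\min(G+\tau I,\theta)\le\operatorname{tr}[L^2(G+\tau I)]+\theta\operatorname{tr}[I-L^2].$$

Proposition 9 now gives

$$\mathbb E\operatorname{tr}\min(G+\tau I,\theta)\le\mathbb E\operatorname{tr}\psi(H_t)+o(1),\qquad \psi(h)=\frac{\ell(h)^2}{h}+\theta\big(1-\ell(h)^2\big).$$

Both sides are averages of bounded continuous functions of eigenvalues. Moreover $\psi(h)\le\min(1/h,\theta)+\varepsilon$ on $[0,1/t]$. Passing to the limit,

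$$t+M_{\mu'}(c)-\varepsilon\le t+M_\mu(c)+\varepsilon .$$

Let $\varepsilon\to0$. ∎

By Lemma 7, the defect tends to zero in $L^1$ on compact subintervals of $W$ and $W'$. Along a subsequence it tends to zero almost everywhere on one such subinterval of each. Pick times $s\in W'$ and $t\in W$ at which it does, and apply Lemma 10 with constant $U$. This proves Theorem 1. ∎

## B Construction of the nested linear manifolds

In B.1 and B.2, and in the last step of B.3, the time may be any convergent sequence $t_d\to t$. We suppress the index. This makes the conclusions locally uniform in time, which is used in B.4.

We also use two standard facts (Bhatia, 1997, Ch. III). The limit in probability of a spectral distribution is unchanged by a perturbation of bounded rank, by Weyl's inequalities. It is also unchanged by a perturbation of nuclear norm $o_P(d)$, by Lidskii's theorem.

### B.1 Block-invariant distributions

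Let $\mu$ have finite support in $[0,\infty)$. Let $\Sigma$ be a diagonal matrix with entries in this support, where the value $a$ occurs $d_a$ times and $d_a/d\to\mu(\{a\})$. Write $y_a$ for the projection of $y$ on the corresponding coordinates. Let $\mathcal G(\Sigma)=\prod_aO(d_a)$.

Call a sequence of random vectors $\xi$ **$\Sigma$-round** if:

- its law is invariant under $\mathcal G(\Sigma)$;
- $\mathbb E|\xi|^4=O(d^2)$;
- $|\xi_a|^2/d_a\to a$ in probability, for each $a$.

**Lemma 11.** Let $\xi$ be $\Sigma$-round. Let $q_t$ be the density of $y=\xi+w$, where $w\sim\mathcal N(0,tI)$ is independent. Then, in probability:

(i) the spectral distribution of $-\nabla^2\log q_t(y)$ tends to $\mu[t]$;

(ii) $-d^{-1}\log q_t(y)\to\frac12\int\log(2\pi e(t+\gamma))\,d\mu$.

*Proof.* By invariance, $\log q_t$ is a smooth function of the numbers $|y_a|^2$ wherever they are all positive. Hence $-\nabla\log q_t=\sum_a\beta_a(y)y_a$ for scalar functions $\beta_a$. Up to a matrix of rank at most $|\operatorname{supp}\mu|$, the matrix $-\nabla^2\log q_t$ equals $\beta_aI$ on block $a$.

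By (1),

$$\Big(\beta_a-\frac1{t+a}\Big)|y_a|=\mathbb E[\eta_a\mid y],\qquad \eta_a=\Big(\frac wt-\frac{y_a}{t+a}\Big)\cdot\frac{y_a}{|y_a|}.$$

In probability, $w\cdot y_a/d_a\to t$ and $|y_a|^2/d_a\to t+a$. So $\eta_a=o_P(\sqrt d)$. Since $\mathbb E\eta_a^4=O(d^2)$, it follows that $\mathbb E\eta_a^2=o(d)$. Thus

$$\mathbb E\sum_a\Big(\beta_a-\frac1{t+a}\Big)^2|y_a|^2=o(d).\tag{13}$$

In particular $\beta_a\to1/(t+a)$ in probability, which proves (i).

Let $\varrho$ be the density of $\mathcal N(0,\Sigma+tI)$. The Gaussian logarithmic Sobolev inequality reads

$$\mathbb E\log\frac{q_t}{\varrho}\le\tfrac12\|\Sigma+tI\|_{\rm op}\,\mathbb E\Big|\nabla\log\frac{q_t}{\varrho}\Big|^2 .$$

The last expectation is the left side of (13). The negative part of $\log(q_t/\varrho)(y)$ has expectation at most $1$. Hence $\log(q_t/\varrho)(y)=o_P(d)$. Finally, $-d^{-1}\log\varrho(y)$ has the limit stated in (ii). ∎

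### B.2 Transferring spectra

For a data law $p$, let $T^p=\nabla^2p_t/p_t$. It differs from $\nabla^2\log p_t$ by a matrix of rank at most one. With $w=x_t-x_0$, we have $T^p(x_t)=t^{-2}\mathbb E[ww^\top-tI\mid x_t]$. Therefore

$$\mathbb E\|T^p(x_t)\|_*^2\le t^{-4}\,\mathbb E(|w|^2+td)^2\le6d^2/t^2 .\tag{14}$$

**Lemma 12.**

(a) If $\|p_s-q_s\|_1\to0$ for a fixed $s<t$, then $\|T^p(y)-T^q(y)\|_*=o_P(d)$ for $y\sim p_t$.

(b) Let $p$ be a finite mixture of laws $p^u$, with label $U$. If $U$ can be recovered from $x_t$ with error probability tending to zero, then $\|T^p(x_t)-T^{p^U}(x_t)\|_*=o_P(d)$.

*Proof.* (a) Write

$$T^p-T^q=\frac{\nabla^2(p_t-q_t)}{p_t}+\Big(\frac{q_t}{p_t}-1\Big)T^q .$$

The nuclear norm of the Hessian of the heat kernel at time $t-s$ has integral at most $2d/(t-s)$. So the first term has expected nuclear norm at most $2d\|p_s-q_s\|_1/(t-s)$.

In the second term, $q_t/p_t\to1$ in $L^1(p_t)$. By (14), $\|T^q\|_*/d$ is bounded in probability under $q_t$. The same holds under $p_t$, since $\|p_t-q_t\|_1\to0$.

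(b) Let $\tilde U$ be a conditionally independent copy of $U$ given $x_t$. Then $\mathbb P(\tilde U\ne U)$ is at most twice the error probability of any decoder, randomized or not. Also $T^p(x_t)=\mathbb E[T^{p^{\tilde U}}(x_t)\mid x_t]$. By Jensen's inequality, Cauchy–Schwarz and (14), the expected nuclear norm of the difference is at most $2\sqrt6\,(d/t)\,\mathbb P(\tilde U\ne U)^{1/2}=o(d)$. ∎

### B.3 Finitely supported variance laws

Assume that every $\mu_j$ has finite support in $[0,\infty)$. By merging windows, assume $\mu_j\ne\mu_{j+1}$. Put $D_j=M_{\mu_j}-M_{\mu_{j+1}}$. This function is continuous, nonnegative and not identically zero. The elementary identity

$$\log(t+\gamma)=\log t+\int_0^\infty\frac{\min(\gamma,c)}{(t+c)^2}\,dc\tag{15}$$

gives $R_j(t)=\frac12\int_0^\infty D_j(c)(t+c)^{-2}dc$. So $R_j$ is positive and strictly decreasing.

**Step 1: covariances and shifts.** Strassen's theorem (1965) states that, for laws with finite means, $\mu'\le_{\rm icv}\mu$ if and only if there is a coupling of $\gamma\sim\mu$ and $\gamma'\sim\mu'$ with $\mathbb E[\gamma'\mid\gamma]\le\gamma$. Glue such couplings into a Markov chain $(\gamma_1,\dots,\gamma_n)$ with $\gamma_j\sim\mu_j$.

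Choose diagonal matrices $\Sigma_1,\dots,\Sigma_n$ such that the $d$ tuples of corresponding diagonal entries lie in the support of this chain, and their empirical distribution converges to its law. For $j<n$, choose a vector $b_j$ whose projection on block $a$ of $\Sigma_j$ has squared norm

$$d_{j,a}\big(a-\mathbb E[\gamma_{j+1}\mid\gamma_j=a]\big),$$

where $d_{j,a}$ is the size of that block.

**Step 2: averaging over all rotations.** Let $\xi_n\sim\mathcal N(0,\Sigma_n)$. For $j<n$, let $\xi_j=O(b_j+\xi_{j+1})$, where $O$ is an independent Haar element of $\mathcal G(\Sigma_j)$. Write $q^j$ for the law of $\xi_j$.

We show by downward induction that $\xi_j$ is $\Sigma_j$-round. Invariance and the moment bound are immediate. A $\Sigma_{j+1}$-round vector has independent uniform directions in its blocks, independent of the block norms. Using the same directions, couple it to $\zeta\sim\mathcal N(0,\Sigma_{j+1})$ so that $|\xi_{j+1}-\zeta|=o_P(\sqrt d)$. On block $a$ of $\Sigma_j$, Chebyshev's inequality gives

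$$\frac{|(b_j+\zeta)_a|^2}{d_{j,a}}\to\big(a-\mathbb E[\gamma_{j+1}\mid\gamma_j=a]\big)+\mathbb E[\gamma_{j+1}\mid\gamma_j=a]=a$$

in probability. The matrix $O$ preserves these block norms, which completes the induction.

**Step 3: finite lists of rotations.** Consider the channel from $O\in\mathcal G(\Sigma_j)$ to $y\in\mathbb R^d$ with density

$$k_t(y\mid O)=q^{j+1}_t(O^\top y-b_j).$$

Under Haar input, its output density is $q^j_t$, and $O^\top y-b_j$ has density $q_t^{j+1}$. Put $\imath=\log(k_t(y\mid O)/q^j_t(y))$. Two applications of Lemma 11(ii) give $\imath/d\to R_j(t)$ in probability.

Draw $n_j=\lceil e^{dR_j(t_j)}\rceil$ independent Haar matrices $O_{j,1},\dots,O_{j,n_j}$. Let $\mathrm{dist}_j(t)$ be the $L^1$ distance between $n_j^{-1}\sum_ik_t(\cdot\mid O_{j,i})$ and $q^j_t$. Let $\mathrm{err}_j(t)$ be the least error probability for recovering a uniform index $i$ from the channel output. For every real $\theta$,

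$$\mathbb E\,\mathrm{dist}_j(t)\le2\,\mathbb P(\imath>\theta)+\sqrt{e^\theta/n_j},\qquad \mathbb E\,\mathrm{err}_j(t)\le\mathbb P(\imath\le\theta)+n_je^{-\theta}.\tag{16}$$

These are the standard soft-covering bound (Han and Verdú, 1993; Cuff, 2013) and random-coding bound (Shannon, 1957). We recall the arguments.

For the first bound, the part of $k_t$ on $\{\imath>\theta\}$ contributes at most $2\mathbb P(\imath>\theta)$. At each $y$, the empirical mean of the remaining part has variance at most $e^\theta q^j_t(y)^2/n_j$. Integrate its square root.

For the second bound, output an index whose value of $\imath$ exceeds $\theta$. By Markov's inequality, each wrong index passes this test with probability at most $e^{-\theta}$.

Now take $\theta=d(R_j(t)+R_j(t_j))/2$. Since $R_j$ is strictly decreasing, (16) gives

$$\mathbb E\big[\mathrm{dist}_j(t_j+\eta)+\mathrm{err}_j(t_j-\eta)\big]\to0$$

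for each fixed $\eta\in(0,t_j)$. The same then holds along some sequence $\eta_d\to0$. For each $d$, fix a list for which this sum is at most its expectation. Adding noise cannot increase $\mathrm{dist}_j$ or decrease $\mathrm{err}_j$. So these deterministic lists satisfy

$$\mathrm{dist}_j(t)\to0\ \text{ for all }t>t_j,\qquad \mathrm{err}_j(t)\to0\ \text{ for all }t<t_j .\tag{17}$$

**Step 4: the data.** Let $U_1,\dots,U_{n-1}$ be independent uniform indices, independent of $X_n\sim\mathcal N(0,\Sigma_n)$. Put $X_j=O_{j,U_j}(b_j+X_{j+1})$, with law $p^j$, and take $x_0=X_1$. This is the model (3), with $\prod_jn_j$ components. The triangle inequality and (17) give

$$\|p^j_s-q^j_s\|_1\le\sum_{l=j}^{n-1}\mathrm{dist}_l(s)\to0\qquad\text{for every }s>t_j .\tag{18}$$

**Step 5: the spectrum.** Fix $t\in(t_j,t_{j-1})$. We first show that $U=(U_1,\dots,U_{j-1})$ can be recovered from $x_t$.

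Let $l<j$, and suppose $U_1,\dots,U_{l-1}$ are known. Undo the corresponding rigid motion. Then add independent noise, raising the noise variance to a fixed $r\in(\max(t,t_{l+1}),t_l)$. The result is a noisy copy of $O_{l,U_l}(b_l+X_{l+1})$. By (18), replacing $X_{l+1}$ with $\xi_{l+1}$ changes its joint law with $U_l$ by $o(1)$ in total variation. So $U_l$ can be recovered with error at most $\mathrm{err}_l(r)+o(1)=o(1)$. A union bound over $l$ recovers $U$.

Given $U$, the data are a rigid motion of $X_j$. By Lemma 12(b), it suffices to find the limiting spectrum for the data law $p^j$. By (18) with $s\in(t_j,t)$ and Lemma 12(a), it suffices to find it for $q^j$. By Lemma 11(i), that limit is $\mu_j[t]$. This proves Theorem 2(a) for finitely supported laws, locally uniformly in $t$ within each window.

### B.4 General variance laws

For an integer $k$, obtain $\mu^{[k]}$ from $\mu$ in two steps. First replace $\gamma$ by $\min(\gamma,k)$. Then round it at random, without bias, to a neighboring point of the grid $\mathbb Z/k$.

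The function $M_{\mu^{[k]}}$ agrees with $M_\mu$ at the grid points of $[0,k]$. It is affine between them and constant beyond $k$. So the rounding preserves $\le_{\rm icv}$. Also $\mu^{[k]}\to\mu$ weakly on $[0,\infty]$.

Apply B.3 to the rounded chain. Let $\mathcal T_k$ be increasing compact sets that exhaust the union of the windows. For all sufficiently large $d$, the expected Lévy distance between the spectral distribution and its rounded target is at most $1/k$, uniformly on $\mathcal T_k$. Letting $k=k(d)\to\infty$ slowly proves Theorem 2(a).

### B.5 Smooth manifolds

Fix $d\ge2$ and $1\le m<d$. Every finite subset of $\mathbb R^d$ lies on a smoothly embedded $m$-sphere, since a diffeomorphism of $\mathbb R^d$ can move it onto a round one. Smooth positive densities on that sphere approximate any probability measure on the finite set. So the distributions in class (b) are weakly dense.

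If data laws converge weakly, then $p_t$ and its spatial derivatives converge locally uniformly in $(t,x)$. The densities also converge in $L^1$, uniformly for $t$ bounded away from zero. We can therefore replace the mixture in dimension $d$ by a member of class (b) while changing the expected Lévy distance to the target by at most $1/d$ for all $t\in[1/d,d]$. This proves Theorem 2(b). ∎

## C The number of Gaussian components

**Upper bound.** The construction in B.3 has $\prod_jn_j=e^{(R+o(1))d}$ components. For compactly supported laws, the rates (4) of the rounded chains converge to $R$. Choosing $k(d)$ slowly enough in B.4 gives $d^{-1}\log N_d\to R$.

**Lower bound.** Let $U$ be the component label, and let $\Sigma_U$ be the covariance of that component. Pass to a subsequence along which $d^{-1}\log N_d$ tends to its lower limit and the expected spectral distribution of $\Sigma_U$ converges to some $\mu_*$ on $[0,\infty]$.

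We first compare $\mu_*$ with $\mu_n$. The matrix $H^U_s=(\Sigma_U+sI)^{-1}$ is constant in space, so $\mathcal D^U_s=0$. By Lemma 7, along a further subsequence $\mathcal D_t\to0$ at some time $t$ in the last window. Lemma 10, with any $s<t$, gives $\mu_*\le_{\rm icv}\mu_n$.

Put $m_\mu(t)=\int(t+\gamma)^{-1}d\mu$. Differentiating (15) gives

$$m_\mu(t)=\frac1t-2\int_0^\infty\frac{M_\mu(c)}{(t+c)^3}\,dc ,$$

and monotone convergence extends this formula to laws with mass at $\infty$. Hence $m_{\mu_*}\ge m_{\mu_n}$.

The mutual information $\mathcal I(t)$ between $U$ and $x_t$ is nonincreasing in $t$ and lies in $[0,\log N_d]$. De Bruijn's identity says that the differential entropy of $x_t$ has derivative $\frac12\mathbb E\operatorname{Tr}H_t$. Applying it with and without conditioning on $U$ gives

$$\frac{\log N_d}{d}\ \ge\ -\frac1d\int_0^\infty\mathcal I'(t)\,dt=\frac12\int_0^\infty\Big(\mathbb E\operatorname{tr}(\Sigma_U+tI)^{-1}-\mathbb E\operatorname{tr}H_t\Big)dt ,$$

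with a nonnegative integrand.

The first term of the integrand tends to $m_{\mu_*}(t)$. For $t\in(t_j,t_{j-1})$, weak convergence and $H_t\preceq I/t$ give

$$\limsup\mathbb E\operatorname{tr}H_t\le\lim\mathbb E\operatorname{tr}\max(H_t,0)=m_{\mu_j}(t).$$

By Fatou's lemma and telescoping,

$$\liminf\frac{\log N_d}{d}\ \ge\ \frac12\sum_{j=1}^{n}\int_{t_j}^{t_{j-1}}(m_{\mu_n}-m_{\mu_j})\,dt=\frac12\sum_{l=1}^{n-1}\int_{t_l}^\infty(m_{\mu_{l+1}}-m_{\mu_l})\,dt .$$

Finally, $R_l'=-\frac12(m_{\mu_{l+1}}-m_{\mu_l})$ and $R_l(t)\to0$ as $t\to\infty$. So the right side equals $\sum_lR_l(t_l)=R$. This proves Theorem 3. ∎
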